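\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\Full}{\operatorname{Full}}
\newcommand{\Mid}{\operatorname{Mid}}
\newcommand{\eff}{\operatorname{eff}}
\title{The Limits of Polynomial Packing:\\
A Tight $9/4$ Barrier for Same-Left Packings of Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Pass recently derived the bound $\omega\le9/4$ on the matrix multiplication
exponent from one \emph{same-left polynomial packing}. He observed that better
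packings, possibly of other kinds of polynomial products, would lower the
exponent, conceivably to $2$. We show that this cannot happen with
\emph{box-shaped} products, whose inputs and requested outputs range over an
interval of exponents in each variable. This class includes full, middle and
truncated products in any number of variables. Take any same-left packings of
such products, each using copies of a single source. Combine them by Pass's
operations and evaluate the remaining products by interpolation. If the result
multiplies $v\times v$ matrices, it uses at least $v^{9/4}$ multiplications.
The previous barrier at $9/4$ covered a fixed list of degenerations.

We also show that Pass's recursion cannot beat $9/4$ for two other classes:
full products of arbitrary sparse polynomials, and arbitrary selections of
coefficients from products of dense polynomials whose degree bounds do not
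decrease from round to round.
\end{abstract}

\section{Introduction}

Let $\omega$ denote the exponent of matrix multiplication, so that multiplying
$v\times v$ matrices takes $v^{\omega+o(1)}$ arithmetic operations. Since
Strassen~\cite{strassen} showed that $\omega<3$, several methods for bounding
$\omega$ have been met by \emph{barriers}, which limit what a method can prove.
Ambainis, Filmus and Le Gall~\cite{aflg} gave one for the laser method.
Alman~\cite{alman} and Christandl, Vrana and Zuiddam~\cite{cvz} gave barriers
for arbitrary degenerations of the powers of a fixed tensor.

OpenAI~\cite{openai} recently proved $\omega\le9/4$ using polynomial
multiplication. Here the fixed-tensor barriers tend to the trivial value $2$
as the degree grows~\cite[Section~1.4.1]{abz}. Pass~\cite{pass} then gave a
constructive proof based on \emph{same-left packings}. Such a packing computes
several products $AB_1,\ldots,AB_m$, or selected coefficients of them, from
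other products with the same left factor $A$, using only linear operations. He
constructs one packing and a general procedure that turns packings into matrix
multiplication algorithms. His concluding remark~\cite[Remark~4.5]{pass} notes
that the procedure also accepts other \emph{shapes}, that is, other choices of
input and output monomials, and that good enough packings of other shapes would
give $\omega=2$.

We show that the most natural choices give nothing below $9/4$. Call a shape a
\emph{box shape} if its two input supports and its set of requested outputs are
products of intervals. Its \emph{effort} $\eff(P)$ is the number of
multiplications charged in~\cite{pass} for computing it by interpolation.
Section~\ref{sec:packings} gives the definitions. Our main result is an
inequality that holds for every same-left packing of boxes from copies of one box.

\begin{theorem}\label{thm:main}
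There is an explicit function $\Phi\ge0$ on box shapes that is multiplicative
under tensoring, is invariant under role exchanges, equals $pqr$ on
$p\times q$ by $q\times r$ matrix multiplication, satisfies
$\Phi(P)\le\eff(P)^{4/3}$, and has the following property. If box shapes
$T_1,\ldots,T_m$ have a same-left packing, exact or modulo $\varepsilon$, using
$n$ copies of a box shape $S$, then
\begin{equation}\label{eq:main}
 \sum_{i=1}^m\Phi(T_i)\le n\,\Phi(S).
\end{equation}
\end{theorem}

The field and the number of variables are arbitrary. The targets may all be
different, and the encoder and decoder may mix the variables in any way. The
inequality then carries through the rest of Pass's procedure.

\begin{theorem}\label{thm:identity}
Suppose an algorithm is assembled from packings as in Theorem~\ref{thm:main} by
the rules of Definition~\ref{def:derivation}: removing the same-left
requirement, tensoring, role exchanges, composition, bookkeeping, and
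evaluation at the cost of the effort. If it computes independent matrix
products of dimensions $[p_i,q_i,r_i]$ with $R$ scalar multiplications, then
\[
 R\ge\sum_i(p_iq_ir_i)^{3/4}.
\]
In particular, one $v\times v$ product requires $R\ge v^{9/4}$.
\end{theorem}

Pass's construction obeys these rules and comes arbitrarily close to exponent
$9/4$, so the barrier is tight. The form of the bound shows that
Sch\"onhage's asymptotic sum inequality~\cite{schonhage} does not help either.

For the particular recursion of~\cite[Remark~4.5]{pass} we can go beyond
boxes. That recursion takes a \emph{packing family} of shapes $P_{a,b}$ and
proves that $\omega$ is at most a \emph{threshold} determined by the family
(Definition~\ref{def:family}).

\begin{theorem}\label{thm:families}
A packing family has threshold at least $9/4$ in each of the following cases.
\begin{enumerate}
\item[(i)] All its shapes are box shapes.
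\item[(ii)] All its shapes are full products. The input supports may be
arbitrary finite sets of monomials.
\item[(iii)] Its inputs are dense polynomials with a total-degree bound in each
of a fixed collection of groups of variables, and these bounds do not decrease
from round to round (Definition~\ref{def:dense}). The sets of requested output
coefficients may be arbitrary.
\end{enumerate}
\end{theorem}

These results limit a method and are not lower bounds on $\omega$. They leave
open, for instance, families with both sparse inputs and truncated outputs; see
Remark~\ref{rem:scope}.

The closest earlier result is the operational barrier of Amanov, van den Berg
and Zuiddam~\cite[Theorem~5.4]{abz}. They fix the ingredients of OpenAI's
proof, among them its concavity and tripling degenerations, and show that
combining these cannot beat $9/4$. They also treat rectangular exponents, which
we do not. Their theorem does not say whether a new degeneration could do
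better. The concavity and tripling degenerations are particular same-left
packings of boxes, as are the generalized tripling
of~\cite[Section~1.3]{dlsw} and Pass's packing. Theorem~\ref{thm:main} covers
all such packings, including those of truncated and multivariate products. We
follow~\cite{abz} in deducing a barrier from an additive and multiplicative
certificate. On untruncated products, our certificate is the equality case of
the inequalities behind the upper bound. What is new is its extension to all
boxes and the proof that no packing violates it.

\subsection{Our techniques}

\paragraph{Why counting coefficients is not enough.}
A same-left packing cannot increase the total number of right-input and output
coefficients in use. A full product with input lengths $a,b$ has $a+2b-1$ of
them, and so does a middle product. Thus, near $a=b$, multiplying $b$ by
$1+\eta$ can multiply the number of products by at most about $1+2\eta/3$.
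Pass's packing achieves this. Lengthening both inputs then gains $1+4\eta/3$,
which gives the exponent $3/(4/3)=9/4$.

Now request only the central $(a+b)/2$ coefficients of the product. The count
becomes $(a+3b)/2$, and it permits a gain of $1+3\eta/4$ per input. Packings
meeting this count would give exponent $2$. A barrier therefore needs a finer
obstruction.

\paragraph{Hankel ranks as prices.}
Because the left input is left unchanged, a packing remains valid when we
replace its coefficients by matrices. Substituting Hankel matrices and taking
ranks gives a family of counts
\[
 |(J+U)\cap(K-V)|,\qquad U+V\subseteq I,
\]
none of which can increase. Here $I,J,K$ are the exponent sets of the left
input, the right input and the output. We call a nonnegative combination of
these counts a \emph{price}.

\paragraph{A symmetric potential.}
A price is tied to one left input, whereas an algorithm keeps changing which
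role is shared. We need a quantity that treats all three roles alike. In one
variable, the terms of a box shape form a lattice polygon with at most six
sides. We define $\Phi$ as a weighted count of the equilateral triangles in this
polygon, which makes it symmetric.

\paragraph{A price for each source.}
The main step constructs, for each univariate source $S$, a price that equals
$\Phi$ at $S$ and is at least $\Phi$ at every possible target. Equality at $S$
has to be exact, since any loss would be compounded over the variables and the
steps of an algorithm. Prices multiply under tensoring, so the multivariate case
follows at once, even for packings that have no product structure.

\paragraph{Beyond boxes.}
For an arbitrary output set $K$, a suitably normalized Hankel rank is the
probability that a random translate of $V$ meets $K$. Exchanging the two inputs
changes the size of $V$. A P\'olya urn nests a random small translate inside a
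random large one, and this compares the two prices for all $K$ simultaneously.

\section{Packings and prices}\label{sec:packings}

We recall the framework of~\cite[Section~2]{pass}, writing monomials as
exponent vectors, and then introduce prices. We work over an arbitrary field
$\F$. All intervals are intervals of integers, and $t_+=\max\{t,0\}$.

\subsection{Selected products and same-left packings}

A \emph{shape} in $d$ variables is a triple $P=(I,J,K)$ of nonempty finite
subsets of $\Z^d$. It describes the task of multiplying polynomials supported
on $I$ and $J$ and returning the coefficients indexed by $K$. For $x\in I$, the
\emph{slice} $P_x$ is the $K\times J$ matrix whose $(k,j)$ entry is $1$ if
$x+j=k$ and $0$ otherwise. Its rank is
\[
 \delta_P(x)=|(x+J)\cap K|.
\]
The shape is \emph{nonzero} if some slice is nonzero, and it is a \emph{full
product} if $K=I+J$.

The \emph{role exchanges} are generated by $P^{12}=(J,I,K)$ and the \emph{dual}
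$\widehat P=(I,-K,-J)$. The tensor product is
$P\otimes P'=(I\times I',J\times J',K\times K')$. We write $P\cong Q$ if the two
shapes differ by a renaming of variables. A \emph{relabeling} may also replace
$P$ by $(I+x,J+y,K+x+y)$, negate all exponents of one variable, or add or remove
a variable whose exponents are all zero.

An \emph{interval shape} is a univariate shape whose three supports are
intervals. A \emph{box shape} is a tensor product of interval shapes. The basic
examples are
\[
 \Full_{a,b}=([0,a-1],[0,b-1],[0,a+b-2]),\qquad
 \Mid_{a,b}=\widehat{\Full}_{a,b}.
\]
Matrix multiplication with dimensions $[p,q,r]$ is the box shape
\[
 M_{p,q,r}=\Full_{p,1}\otimes\Mid_{q,1}\otimes\Full_{1,r}.
\]
The product $P[p,q,r]$ with matrix coefficients in~\cite{pass} is the same
bilinear map as $P\otimes M_{p,q,r}$, so it suffices to consider scalar
coefficients.

Let $a_k,b_k,h_k$ be the sizes of the smallest intervals containing the $k$th
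coordinates of $I,J,K$. The \emph{effort} of $P$ is
\[
 \eff(P)=\prod_{k=1}^d e_k,\qquad
 e_k=\min\{a_k+b_k,\ a_k+h_k,\ b_k+h_k\}-1.
\]

\begin{definition}[Same-left packing {\cite[Definition~2.2]{pass}}]
Let $S,T_1,\ldots,T_m$ be shapes with the same left support $I$. A
\emph{same-left packing} (SL-PP) of the targets $T_i$ using $n$ copies of the
source $S$ is a pair of matrices $E,D$ over $\F[\varepsilon,\varepsilon^{-1}]$
such that
\begin{equation}\label{eq:packing}
 D\,S_x^{\oplus n}\,E=\bigoplus_{i=1}^m(T_i)_x+\varepsilon R_x
 \qquad\text{for all }x\in I,
\end{equation}
where each $R_x$ has entries in $\F[\varepsilon]$.
\end{definition}

This is a packing modulo $\varepsilon$, with right encoder $E$ and decoder $D$.
Exact packings are a special case.

\subsection{Hankel ranks}

\begin{definition}[Price]
For nonempty finite $U,V\subseteq\Z^d$ with $U+V\subseteq I$, put
\[
 H_{U,V}(I,J,K)=|(J+U)\cap(K-V)|.
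\]
A \emph{price on $I$} is a linear combination of such functions with
nonnegative real coefficients.
\end{definition}

For example, $P\mapsto\delta_P(x)$ is the price $H_{\{x\},\{0\}}$. The
definition gives
\begin{equation}\label{eq:hankel-rules}
 H_{U,V}(\widehat P)=H_{V,U}(P),\qquad
 H_{U\times U',V\times V'}(P\otimes P')=H_{U,V}(P)\,H_{U',V'}(P').
\end{equation}
The next lemma is an instance of the standard flattening argument for border
rank lower bounds; see, for example,~\cite{lo,dm}.

\begin{lemma}[Packings respect prices]\label{lem:price}
If $T_1,\ldots,T_m$ have an SL-PP using $n$ copies of $S$, then
$\sum_i\ell(T_i)\le n\,\ell(S)$ for every price $\ell$ on their left support.
\end{lemma}
\begin{proof}
It suffices to treat $\ell=H_{U,V}$. Let $\mathcal H(P)$ be the block matrix
whose block in position $(v,u)\in V\times U$ is $P_{u+v}$. Its entry in row
$(v,k)$ and column $(u,j)$ is $1$ exactly when $j+u=k-v$. Grouping rows by
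$k-v$ and columns by $j+u$ exhibits one all-ones block for each point of
$(J+U)\cap(K-V)$, on disjoint rows and columns, with zeros elsewhere. Hence
$\mathcal H(P)$ has rank $H_{U,V}(P)$.

Apply~\eqref{eq:packing} to every block. After rows and columns are reordered,
it shows that $\bigoplus_i\mathcal H(T_i)+\varepsilon R$ is a left and right
multiple of $\mathcal H(S)^{\oplus n}$, for some $R$ over $\F[\varepsilon]$. So
all its minors of order greater than $nH_{U,V}(S)$ vanish identically. Now set
$\varepsilon=0$.
\end{proof}

\section{Constructing the potential}\label{sec:potential}

We define $\Phi$, establish its symmetry, and then match a price to each
source.

\subsection{The potential and its symmetry}

Put $W_0=0$, $W_1=1$, and $W_{j+1}=(1+\frac1{3j})W_j$ for $j\ge1$. For
$j,t\ge0$ let
\[
 w_j=W_{j+1}-W_j,\qquad c_j=\tfrac23W_j,\qquad C_t=\sum_{j<t}c_j.
\]
Such sums always start at index $0$. The following elementary facts are checked
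in Appendix~\ref{app:weights}.

\begin{lemma}[Weights]\label{lem:weights}
\leavevmode
\begin{enumerate}
\item[(a)] We have $1=w_0>w_1>\cdots>0$, $\ c_j=\sum_{i<j}(w_i-w_j)$, and
$C_t=(t-1)W_t/2$.
\item[(b)] For every integer $a\ge1$ and real $t\ge1$, we have $W_a\ge a^{1/3}$
and
\[
 W_a\Bigl(t+\frac{a-1}2\Bigr)\le(a+t-1)^{4/3}.
\]
If $a\ge4$, then also $W_a(t+a/2)\le(a+t-1)^{4/3}$.
\end{enumerate}
\end{lemma}

For integers $i,h\ge0$, define
\[
 g(i,h)=\sum_{j<h}w_{\min\{i,j\}}.
\]
This is increasing in $h$, nonincreasing in $i$, and at most $h$. It satisfies
the tangent bound
\begin{equation}\label{eq:tangent}
 g(i,h)\le w_\sigma h+c_\sigma\quad(0\le\sigma\le i),
 \qquad\text{with equality if }\sigma=\min\{i,h\}.
\end{equation}
Indeed, $g(i,h)-w_\sigma h=\sum_{j<h}(w_{\min\{i,j\}}-w_\sigma)$. The terms with
$j<\sigma$ are among the nonnegative terms of $c_\sigma$, and the others are
nonpositive. If $\sigma=\min\{i,h\}$, then all terms of $c_\sigma$ occur and the
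others vanish.

\begin{definition}[Potential]
For an interval shape $P$ with left support $[x_0,x_1]$, let
\[
 \Phi(P)=\frac12\sum_{x=x_0}^{x_1}
 \Bigl(g\bigl(x-x_0,\delta_P(x)\bigr)+g\bigl(x_1-x,\delta_P(x)\bigr)\Bigr).
\]
For a box shape, $\Phi$ is the product of the values on its interval factors.
\end{definition}

\begin{lemma}[Properties of the potential]\label{lem:phi}
\leavevmode
\begin{enumerate}
\item[(a)] For an interval shape, $\Phi$ depends only on the polygon
\[
 \Pi=\{(x,y,z)\in I\times J\times(-K):x+y+z=0\}.
\]
On box shapes, $\Phi$ is multiplicative and is invariant under role exchanges
and relabelings.
\item[(b)] Enlarging the supports of a box shape to larger boxes does not
decrease $\Phi$.
\item[(c)] $\Phi(\Full_{a,b})\le W_a\bigl(b+\frac{a-1}2\bigr)$, with equality
if $a\le b+1$.
\item[(d)] $\Phi(M_{p,q,r})=pqr$, and $\Phi(P)\le\eff(P)^{4/3}$ for every box
shape $P$.
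\end{enumerate}
\end{lemma}
\begin{proof}
For $s\ge0$, put
\[
 N_s^-=\sum_{x=x_0+s}^{x_1}(\delta_P(x)-s)_+,\qquad
 N_s^+=\sum_{x=x_0}^{x_1-s}(\delta_P(x)-s)_+.
\]
Among the pairs $(x,j)$ with $x\in I$ and $0\le j<\delta_P(x)$, these count the
pairs with $\min\{x-x_0,j\}\ge s$ and with $\min\{x_1-x,j\}\ge s$,
respectively. Therefore
\[
 \Phi(P)=\frac12\sum_{s\ge0}w_s\bigl(N^-_s-N^-_{s+1}+N^+_s-N^+_{s+1}\bigr).
\]
We claim that $N_s^\pm$ is the number of $(x,y,z)\in\Z^3$ such that the triangle
\[
 (x\pm s,y,z),\qquad(x,y\pm s,z),\qquad(x,y,z\pm s)
\]
has all its vertices in $\Pi$. For $x\in I$, the polygon has $\delta_P(x)$
consecutive points with first coordinate $x$. The last two vertices must be two
of them at distance $s$, which gives $(\delta_P(x)-s)_+$ choices. Given these,
$y\in J$ and $z\in-K$, so the first vertex lies in $\Pi$ exactly when
$x\pm s\in I$. This proves the claim.

Role exchanges permute the coordinates of $\Pi$, and translations shift it.
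Both preserve $N_s^\pm$. Negation swaps $N_s^+$ and $N_s^-$, and a variable with
all exponents zero contributes the factor $1$. Multiplicativity holds by
definition, so (a) follows.

Enlarging $K$ does not decrease any $\delta_P(x)$, and hence does not decrease
$\Phi$. By (a) the same is true for $I$ and $J$, which proves (b).

For (c), every slice of $\Full_{a,b}$ has rank $b$. By~\eqref{eq:tangent},
\[
 \Phi(\Full_{a,b})=\sum_{i<a}g(i,b)\le\sum_{i<a}(w_ib+c_i)=W_ab+C_a,
\]
with equality if $a-1\le b$.

In particular $\Phi(\Full_{1,t})=t$, so $\Phi(M_{p,q,r})=pqr$ by (a). An
interval shape with $|I|=a$ and $|J|=b$ has $\delta_P\le b$. Thus
$\Phi(P)\le\Phi(\Full_{a,b})\le(a+b-1)^{4/3}$ by (c) and
Lemma~\ref{lem:weights}(b). Applying this to each role exchange of $P$ and
multiplying over the variables proves (d).
\end{proof}

Since $\Phi(\Full_{b,a})=\Phi(\Full_{a,b})$, part (c) also gives
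\begin{equation}\label{eq:swap}
 W_b\Bigl(a+\frac{b-1}2\Bigr)\le W_a\Bigl(b+\frac{a-1}2\Bigr)
 \qquad(a\ge b\ge1).
\end{equation}

\subsection{A price for each source}

The tangent bound~\eqref{eq:tangent} estimates $\Phi$ by a combination of slice
ranks plus a constant. Slice ranks are prices, but a constant is not. We pay for
the constant by replacing part of each slice rank with a larger Hankel rank.

\begin{lemma}[Supporting prices]\label{lem:support}
For every interval shape $S$ with left support $I$, there is a price $\ell$ on
$I$ such that $\ell(S)=\Phi(S)$, and $\ell(T)\ge\Phi(T)$ for every interval
shape $T$ with left support $I$.
\end{lemma}
\begin{proof}
For $T=(I,[j_0,j_1],[k_0,k_1])$, let
\[
 \tilde\delta_T(x)=\min\{j_1+x,k_1\}-\max\{j_0+x,k_0\}+1.
\]
Then $\delta_T=(\tilde\delta_T)_+$. The function $\tilde\delta_T$ is concave,
and its increments lie in $\{-1,0,1\}$. In particular, the set where
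$\delta_T>0$ is an interval or is empty.

\paragraph{Removing unused left coefficients.}
Let $I'=\{x\in I:\delta_S(x)>0\}$. Write $T'$ for $T$ with its left support cut
down to $I'$, and read $\Phi(T')$ as $0$ if $I'$ is empty. Since $g(i,h)$ is
nonincreasing in $i$ and at most $h$,
\[
 \Phi(T)\le\Phi(T')+\sum_{x\in I\setminus I'}\delta_T(x).
\]
For $T=S$ the sum vanishes, and $\Phi(S)=\Phi(S')$ by
Lemma~\ref{lem:phi}(a). The sum is a price, so adding it to a suitable price for
$S'$ gives one for $S$. We may therefore assume that $\delta_S>0$ on all of $I$.
After a translation, $I=[0,A]$. If $A=0$, then $\Phi(T)=\delta_T(0)$ is itself a
price. Assume from now on that $A\ge1$.

\paragraph{A reflection identity.}
For $0\le x\le A$, write $H_x=H_{[0,x],[0,A-x]}$. Let $T$ be nonzero. Since
$[0,x]+[0,A-x]=I$, the two intervals defining $H_x(T)$ intersect. Hence
\[
 \begin{aligned}
 H_x(T)&=\min\{j_1+x,k_1\}-\max\{j_0,k_0-(A-x)\}+1\\
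 &=\min\{j_1+x,k_1\}-\max\{j_0+A-x,k_0\}+1+(A-x).
 \end{aligned}
\]
Adding the same formula at $A-x$ gives
\[
 H_x(T)+H_{A-x}(T)=\tilde\delta_T(x)+\tilde\delta_T(A-x)+A.
\]
The weights $\bar w_x=(w_x+w_{A-x})/2$ are symmetric under $x\mapsto A-x$ and
sum to $W_{A+1}$. Since $C_{A+1}=AW_{A+1}/2$, we obtain
\begin{equation}\label{eq:reflection}
 \sum_{x=0}^A\bar w_xH_x(T)=\sum_{x=0}^A\bar w_x\tilde\delta_T(x)+C_{A+1}.
\end{equation}

\paragraph{Defining the price.}
Put $\sigma(x)=\min\{x,\delta_S(x)\}$ and $\sigma'(x)=\min\{A-x,\delta_S(x)\}$,
and set
\[
 \alpha_x=\frac{w_{\sigma(x)}+w_{\sigma'(x)}}2,\qquad
 \beta_x=\frac{c_{\sigma(x)}+c_{\sigma'(x)}}2,\qquad
 \theta=\frac1{C_{A+1}}\sum_{x=0}^A\beta_x.
\]
As $w$ decreases and $c$ increases, $\alpha_x\ge\bar w_x$ and
$0\le\theta\le1$. Thus
\[
 \ell(T)=\sum_{x=0}^A(\alpha_x-\theta\bar w_x)\,\delta_T(x)
        +\theta\sum_{x=0}^A\bar w_xH_x(T)
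\]
is a price. For nonzero $T$, equation~\eqref{eq:reflection} turns it into
\begin{equation}\label{eq:price}
 \ell(T)=\sum_{x=0}^A\bigl(\alpha_x\delta_T(x)+\beta_x\bigr)
 -\theta\sum_{x=0}^A\bar w_x\bigl(\delta_T(x)-\tilde\delta_T(x)\bigr).
\end{equation}
By~\eqref{eq:tangent}, $\alpha_x\delta_T(x)+\beta_x$ is at least the
contribution of $x$ to $\Phi(T)$, with equality when $T=S$. Since
$\delta_S=\tilde\delta_S$ on $I$, this proves $\ell(S)=\Phi(S)$.

\paragraph{Bounding an arbitrary target.}
If $T$ is zero, then $\Phi(T)=0\le\ell(T)$. Otherwise, let $[t,A-t']$ be the
subinterval of $I$ on which $\delta_T>0$. Only these points contribute to
$\Phi(T)$, and $\delta_T=\tilde\delta_T$ there. So their terms
in~\eqref{eq:price} add up to at least $\Phi(T)$. It remains to show that the
terms with $x<t$ have nonnegative sum, and likewise those with $x>A-t'$. The
reflection $x\mapsto A-x$ interchanges these two assertions, so we prove the
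first.

Since $\tilde\delta_T(t)\ge1$, we have
$\delta_T(x)-\tilde\delta_T(x)\le t-1-x$ for $x<t$. Using
$w_{A-x}\le w_{t-1-x}$,
\[
 \sum_{x<t}\bar w_x(t-1-x)
 \le\frac12\sum_{x<t}(w_x+w_{t-1-x})(t-1-x)
 =\frac{(t-1)W_t}2=C_t.
\]
It therefore suffices to prove
\begin{equation}\label{eq:prefix}
 \sum_{x<t}(\beta_x-\theta c_x)\ge0.
\end{equation}

Let $s$ be either $\sigma$ or $\sigma'$. It is a nonnegative concave function on
$[0,A]$ with increments in $\{-1,0,1\}$. We show that $c_{s(x)}/c_x$ is
nonincreasing for $1\le x\le A$. This is clear at a step where
$s(x+1)\le s(x)$. If $s(x+1)=s(x)+1$, then concavity forces all earlier
increments to equal $1$. Thus $s(x)\ge x$, and
\[
 \frac{c_{s(x+1)}}{c_{s(x)}}=1+\frac1{3s(x)}\le1+\frac1{3x}=\frac{c_{x+1}}{c_x}.
\]
Consequently $\beta_x/c_x$ is nonincreasing for $x\ge1$. Also
$\beta_0\ge0=c_0$. So once the sequence $\beta_x-\theta c_x$ becomes negative,
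it stays negative. Its sum over $[0,A]$ is zero by the choice of $\theta$. Hence
all its initial sums are nonnegative, which is~\eqref{eq:prefix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:phi} gives everything except~\eqref{eq:main}. Write
$S=S^{(1)}\otimes\cdots\otimes S^{(d)}$ with interval factors, and let $\ell_k$
be the price that Lemma~\ref{lem:support} assigns to $S^{(k)}$.
By~\eqref{eq:hankel-rules}, there is a price $\ell$ on the left support of $S$
such that
\[
 \ell(T^{(1)}\otimes\cdots\otimes T^{(d)})=\prod_{k=1}^d\ell_k(T^{(k)})
\]
for every box shape with that left support. Then $\ell(S)=\Phi(S)$ and
$\ell(T_i)\ge\Phi(T_i)$. Lemma~\ref{lem:price} gives
$\sum_i\Phi(T_i)\le\sum_i\ell(T_i)\le n\,\ell(S)=n\,\Phi(S)$.
\end{proof}

On full products the potential is optimal at every finite size, and Pass's
packing shows this.

\begin{proposition}[Sharpness]
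Let $\Phi'$ be any function on box shapes that is invariant under role
exchanges, satisfies~\eqref{eq:main}, and equals $1$ on $\Full_{1,1}$. Then
$\Phi'(\Full_{a,b})\ge\Phi(\Full_{a,b})$ for all $a,b\ge1$.
\end{proposition}
\begin{proof}
For $n=a+2b-1$, Theorem~3.1 of~\cite{pass} packs $n+1$ copies of $\Full_{a,b}$
and one $\Mid_{a,b}$ using $n$ copies of $\Full_{a,b+1}$. Its maps have
coefficients in $\Z[\varepsilon,\varepsilon^{-1}]$, so it is valid over $\F$.
Hence
\[
 \Phi'(\Full_{a,b+1})\ge\frac{a+2b+1}{a+2b-1}\,\Phi'(\Full_{a,b}).
\]
By Lemma~\ref{lem:phi}(c), $\Phi$ satisfies this with equality when $a\le b+1$.
Induct on the sum of the two lengths, always shortening the longer one.
\end{proof}

\section{Barriers for matrix multiplication identities}\label{sec:barriers}

We first treat arbitrary combinations of packings of boxes. We then turn to
Pass's recursion, where we can also handle other shapes.

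\subsection{Identities assembled from boxes}

In the next definition, a list stands for products with independent inputs, and
$\mathcal T\preceq\mathcal S$ records that the rules yield a packing of
$\mathcal T$ using $\mathcal S$. The tensor product of two lists is the list of
all pairwise tensor products.

\begin{definition}[Derivations]\label{def:derivation}
Let $\preceq$ be the smallest reflexive and transitive relation on finite lists
of box shapes that is preserved by concatenation, tensoring and role exchanges,
and that contains the following pairs.
\begin{itemize}
\item \emph{Evaluation.} $P\preceq$ the list of $\eff(P)$ scalar products
$\Full_{1,1}$.
\item \emph{Bookkeeping.} A list is below any list containing it, in any order.
We have $P\preceq Q$ if $P$ is a relabeling of $Q$, or if each support of $P$ is
contained in the corresponding support of $Q$. Each of
$\Full_{1,s}\otimes\Full_{1,t}$ and $\Full_{1,st}$ is below the other.
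\item \emph{Removing the same-left requirement.} For every SL-PP of box shapes
$T_1,\ldots,T_m$ using $n$ copies of a box shape $S$, and every $t\ge1$,
\[
 (T_i\otimes\Full_{1,t})_{i=1}^m\preceq S\otimes\Full_{1,n}\otimes\Full_{m,t}.
\]
\end{itemize}
\end{definition}

The last rule is OpenAI's separation step, in the form given
in~\cite[Proposition~3.5]{abz}. Taking $t=m$ and evaluating $\Full_{m,m}$
recovers~\cite[Lemma~3.4]{pass}. The algorithm modulo $\varepsilon$ built
in~\cite[Theorem~4.3]{pass} is therefore a derivation. The final removal of
$\varepsilon$ there takes a tensor power and multiplies the number of products
by an integer, so it does not lower the exponent.

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Give a list $(P_i)$ the weight $\sum_i\Phi(P_i)^{3/4}$. We show that
$\mathcal T\preceq\mathcal S$ implies that $\mathcal T$ weighs at most as much
as $\mathcal S$. Weights add under concatenation, multiply under tensoring, and
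are invariant under role exchanges. So we need only check the three listed
rules. Evaluation and bookkeeping are covered by Lemma~\ref{lem:phi}.

For the last rule, Lemmas~\ref{lem:phi}(c) and~\ref{lem:weights}(b) give
\[
 \Phi(\Full_{m,t})\ge\min\{m,t\}^{1/3}\max\{m,t\}\ge m^{1/3}t.
\]
By H\"older's inequality and Theorem~\ref{thm:main},
\[
 \sum_{i=1}^m\bigl(t\,\Phi(T_i)\bigr)^{3/4}
 \le\Bigl(m^{1/3}t\sum_{i=1}^m\Phi(T_i)\Bigr)^{3/4}
 \le\bigl(\Phi(\Full_{m,t})\,n\,\Phi(S)\bigr)^{3/4},
\]
as required. Finally, $(M_{p_i,q_i,r_i})_i$ has weight
$\sum_i(p_iq_ir_i)^{3/4}$, and $R$ scalar products have weight $R$.
\end{proof}

\subsection{Families of boxes and of full products}

We now state the hypothesis of~\cite[Remark~4.5]{pass}.

\begin{definition}[Packing family]\label{def:family}
A \emph{packing family} consists of shapes $P_{a,b}$ for $a,b\ge1$, integers
$m>n\ge1$, and reals $\rho>1$ and $\kappa>0$, subject to three conditions.
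\begin{enumerate}
\item $P_{1,1}$ is the scalar product $(\{0\},\{0\},\{0\})$, and
$P_{b,a}\cong P_{a,b}^{12}$.
\item $\eff(P_{L,L})=O(L^\kappa)$.
\item Each $L\ge1$ has a successor $L'$, with $1\le L'\le\rho L+O(1)$, such that
for both $a=L$ and $a=L'$ some $m$ targets from
$\{P_{a,L},\widehat P_{a,L}\}$ have an SL-PP using $n$ copies of $P_{a,L'}$.
\end{enumerate}
The passage from $L$ to $L'$ is a \emph{round}. With $\gamma=m/n$, the
\emph{threshold} of the family is $\dfrac{3\kappa\log\rho}{2\log\gamma}$.
\end{definition}

All three parts of Theorem~\ref{thm:families} follow the same pattern.

\begin{claim}\label{claim:growth}
Suppose a function $\Psi$ satisfies $\Psi(1)=1$, $\Psi(L')\ge\gamma^2\Psi(L)$
and $\Psi(L)\le\eff(P_{L,L})^{4/3}$ for all $L$. Then the threshold is at least
$9/4$.
\end{claim}
\begin{proof}
Starting from $L=1$, after $k$ rounds we reach some $L_k=O(\rho^k)$. Hence
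$\gamma^{2k}\le\Psi(L_k)=O(\rho^{4\kappa k/3})$. Letting $k\to\infty$ gives
$2\log\gamma\le\frac43\kappa\log\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:families}(i)]
Take $\Psi(L)=\Phi(P_{L,L})$. Theorem~\ref{thm:main} gives the bound by the
effort, and also
\[
 \gamma^2\Phi(P_{L,L})\le\gamma\,\Phi(P_{L,L'})=\gamma\,\Phi(P_{L',L})
 \le\Phi(P_{L',L'}).\qedhere
\]
\end{proof}

For full products, counting coefficients does suffice, because a sumset in
$\Z^d$ cannot be small.

\begin{proof}[Proof of Theorem~\ref{thm:families}(ii)]
By the symmetry in condition~1, the supports of $P_{L,L}$ have sizes $(x,x,z)$
and those of $P_{L',L'}$ have sizes $(x',x',z')$, for some integers. Since the
packings are same-left, the sizes for $P_{L,L'}$ and $P_{L',L}$ are $(x,x',y)$
and $(x',x,y)$ for some $y$. The elementary inequality $|I+J|\ge|I|+|J|-1$ gives
$y\ge x+x'-1$ and $z\ge2x-1$.

On a full product $(I,J,K)$ and on its dual, every slice has rank $|J|$, and
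the price $H_{\{0\},I}+H_{I,\{0\}}$ equals $|J|+|K|$. Lemma~\ref{lem:price}
therefore gives
\[
 \gamma x\le x',\qquad\gamma(x+z)\le x'+y,\qquad\gamma(x+y)\le x'+z'.
\]
Since $x'\ge x$ and $y\ge x+x'-1$, inequality~\eqref{eq:swap} yields
\[
 \frac{x'+y}{x+y}\le\frac{2x'+x-1}{x'+2x-1}\le\frac{W_{x'}}{W_x}.
\]
Thus $\Psi(L)=W_x(x+z)/2$ satisfies $\Psi(1)=1$ and
\[
 \gamma^2\Psi(L)\le\gamma W_x\frac{x'+y}2\le\gamma W_{x'}\frac{x+y}2\le\Psi(L').
\]
Lemma~\ref{lem:weights}(b) with $t=(z+1)/2$ gives
$\Psi(L)\le(x+t-1)^{4/3}\le z^{4/3}$. The effort of a full product is the size of
the smallest box containing its output support, so $z\le\eff(P_{L,L})$.
Claim~\ref{claim:growth} applies.
\end{proof}

\subsection{Dense inputs with arbitrary outputs}

Fix a partition of the variables into finite groups, and let $\mu_g$ be the size
of group $g$. For a finitely supported vector $A=(A_g)$ of nonnegative integers,
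let $\Delta(A)$ be the set of nonnegative exponent vectors of total degree at
most $A_g$ in each group $g$. Groups of size one give individual degree bounds,
and a single group gives a total-degree bound. Note that
$\Delta(A)+\Delta(B)=\Delta(A+B)$.

\begin{definition}[Dense inputs]\label{def:dense}
A packing family has \emph{dense inputs with nondecreasing degrees} if $L'\ge L$
in every round and
\[
 P_{a,b}=\bigl(\Delta(A(a)),\,\Delta(A(b)),\,K_{a,b}\bigr),
\]
where $A(1)\le A(2)\le\cdots$ coordinatewise. There is no further condition on
the sets $K_{a,b}$.
\end{definition}

Given $A$, choose a random vector $u$ by rounding each $A_g/2$ up or down,
independently and with equal probabilities. For a shape $P$ with left support
$\Delta(A)$, put
\[
 \psi(P)=\prod_gW_{A_g+1}^{\mu_g}\cdot
 \mathbb E_u\bigl[H_{\Delta(u),\Delta(A-u)}(P)\bigr].
\]
This is a price. Since $u$ and $A-u$ have the same distribution,
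\eqref{eq:hankel-rules} gives $\psi(\widehat P)=\psi(P)$. A renaming of
variables that preserves $\Delta(A)$ permutes the groups of positive degree,
preserving their sizes and degrees, so it preserves $\psi$.

The price $\psi$ is not symmetric in the two inputs. It does, however, satisfy
the one inequality that the recursion needs.

\begin{lemma}[Exchanging the inputs]\label{lem:exchange}
If $P=(\Delta(A),\Delta(B),K)$ with $B\le A$, then $\psi(P^{12})\le\psi(P)$.
\end{lemma}
\begin{proof}
For $0\le v\le A+B$, let $f(v)$ be the probability that $y+\Delta(v)$ meets $K$,
where $y$ is uniform in $\Delta(A+B-v)$. For $u\le A$ and $u'\le B$,
\begin{equation}\label{eq:hitting}
 \begin{aligned}
 H_{\Delta(u),\Delta(A-u)}(P)&=|\Delta(B+u)|\,f(A-u),\\
 H_{\Delta(u'),\Delta(B-u')}(P^{12})&=|\Delta(A+u')|\,f(B-u').
 \end{aligned}
\end{equation}

\paragraph{The function $f$ is nondecreasing.}
Fix a group of size $\mu$ in which $v$ is positive, and let $v^-$ be $v$ with
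that entry lowered by one. In this group, $(y_1,\ldots,y_\mu)$ is uniform among
the nonnegative vectors with sum at most some $N$. Put
$y_0=N-y_1-\cdots-y_\mu$. Choose $i\in\{0,\ldots,\mu\}$ with probability
$(y_i+1)/(N+\mu+1)$, increase $y_i$ by one, and call the result $y'$. Each
possible outcome has probability proportional to $\sum_{i=0}^\mu y_i'=N+1$, so
$y'$ is uniform in $\Delta(A+B-v^-)$. Moreover
$y'+\Delta(v^-)\subseteq y+\Delta(v)$. Hence $f(v^-)\le f(v)$.

\paragraph{Comparing the weights.}
By~\eqref{eq:hitting}, $\psi(P)$ and $\psi(P^{12})$ are the integrals of $f$
against two product measures, each with one factor per group. As $f$ is
nonnegative and nondecreasing, we may compare them one factor at a time. Fix a
group, and drop the index $g$. If $A=B$, the two factors coincide. Suppose
$B<A$.

Let $G(s)=\binom{s+\mu}{\mu}$ for integers $s\ge0$, extended to half-integers by
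linear interpolation. The factor for $P$ is supported on the roundings of $A/2$
and has mass $W_{A+1}^\mu G(B+A/2)$. The factor for $P^{12}$ is supported on the
roundings of $B/2$ and has mass $W_{B+1}^\mu G(A+B/2)$. Since
$\lceil B/2\rceil\le\lfloor A/2\rfloor$, it suffices to show that the second
mass is at most the first.

The ratio $G(s+\frac12)/G(s)$ equals $1+\frac\mu{2s+2}$ if $s$ is an integer,
and $1+\frac\mu{2s+1+\mu}$ otherwise. In both cases it is at most
$(1+\frac1{2s+2})^\mu$. So $G(s)/(s+1)^\mu$ is nonincreasing on
$\frac12\Z_{\ge0}$, and
\[
 \frac{G(A+B/2)}{G(B+A/2)}\le\Bigl(\frac{A+1+B/2}{B+1+A/2}\Bigr)^\mu
 \le\Bigl(\frac{W_{A+1}}{W_{B+1}}\Bigr)^\mu
\]
by~\eqref{eq:swap}.
\end{proof}

We also need the following estimate, proved in Appendix~\ref{app:effort}.

\begin{lemma}\label{lem:dense-effort}
Every shape $P=(\Delta(A),\Delta(A),K)$ satisfies $\psi(P)\le\eff(P)^{4/3}$.
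\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:families}(iii)]
Take $\Psi(L)=\psi(P_{L,L})$, so that $\Psi(1)=1$. The shapes $P_{L,L'}$ and
$P_{L',L}^{12}$ are isomorphic and have the same left support, so $\psi$ agrees
on them. Since $A(L)\le A(L')$, Lemmas~\ref{lem:price} and~\ref{lem:exchange}
give
\[
 \gamma^2\psi(P_{L,L})\le\gamma\,\psi(P_{L,L'})=\gamma\,\psi(P_{L',L}^{12})
 \le\gamma\,\psi(P_{L',L})\le\psi(P_{L',L'}).
\]
Lemma~\ref{lem:dense-effort} and Claim~\ref{claim:growth} complete the proof.
\end{proof}

\begin{remark}[What is not covered]\label{rem:scope}
We do not know whether every packing family has threshold at least $9/4$. The
main open case combines sparse inputs with truncated outputs.

Theorem~\ref{thm:identity} keeps three features of Pass's procedure. First, the
packings that may be chosen freely do not re-encode the left input. Some such
restriction is needed: matrix and scalar products are box shapes, so a barrier
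for unrestricted packings of boxes would prove $\omega=9/4$. Second, each of
these packings uses copies of a single source, as in~\cite[Lemma~3.4]{pass}.
Third, evaluation costs the effort. We do not cover cheaper approximate
evaluation of truncated products. For example, multiplication modulo $z^3$,
which underlies the earlier bound $\omega<2.258$~\cite{companion,li}, has effort
$5$ but border rank $3$.
\end{remark}

\appendix
\section{Elementary estimates}

\subsection{The weights}\label{app:weights}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
For all $j\ge0$ we have $3jw_j=W_j$ and $w_{j+1}/w_j=(3j+1)/(3j+3)$. The second
identity shows that $w$ is positive and decreasing. The first gives
$\sum_{i<j}(w_i-w_j)=W_j-jw_j=c_j$. The formula for $C_t$ holds at $t=0$, and it
follows in general from
\[
 \frac{tW_{t+1}}2-\frac{(t-1)W_t}2=\frac{tw_t+W_t}2=c_t.
\]

For (b), multiplying the inequalities $(1+\frac1{3j})^3\ge1+\frac1j$ gives
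$W_a^3\ge a$. The upper bound is clear for $a=1$. For $j\ge2$ we have
$(1+\frac1{3j})^3\le\exp(1/j)\le\frac j{j-1}$, so $W_a^3\le(4/3)^3(a-1)$ when
$a\ge2$. Put $s=t+(a-1)/2$. The four numbers $2(a-1),4s/3,4s/3,4s/3$ have mean
$a+t-1$, so the AM--GM inequality gives
\[
 2(W_as)^3\le2(a-1)(4s/3)^3\le(a+t-1)^4.
\]
This is the required bound, with a factor $2^{1/3}$ to spare. If $a\ge4$, then
$s\ge5/2$, and so $t+a/2\le\frac65s\le2^{1/3}s$.
\end{proof}

\subsection{The effort of products with dense inputs}\label{app:effort}

\begin{proof}[Proof of Lemma~\ref{lem:dense-effort}]
We bound the size of $\Delta(A+u)\cap(K-\Delta(A-u))$ by the product of the
sizes of its projections to the groups. For group $g$ we use a bound $Q$ on the
projection that depends on $u$ only through $u_g$. By independence, it suffices
to prove
\begin{equation}\label{eq:group}
 W_a^\mu\,\mathbb E[Q]\le\prod_ke_k^{4/3}
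\end{equation}
for each group. Here $a=A_g+1$, $\mu=\mu_g$, and $k$ ranges over the variables
of the group. Put $t_k=\min\{a,h_k\}$, so that $e_k=a+t_k-1$.

Coordinate $k$ takes at most
\[
 \min\{a+u_g,\ h_k+A_g-u_g\}\le t_k+\lceil(a-1)/2\rceil
\]
values. If $a\ne2$, let $Q$ be the product of the right-hand sides. Then
\eqref{eq:group} follows from Lemma~\ref{lem:weights}(b), using its last
assertion when $a$ is even.

Suppose $a=2$. Then $W_a=4/3$, and $e_k$ is $2$ if $h_k=1$ and $3$ otherwise.
When $u_g=1$, take $Q=\prod_k\min\{3,h_k\}$, and note that
$\frac43\min\{3,h_k\}\le e_k^{4/3}$. When $u_g=0$, the projection consists of
vectors of total degree at most one, so take $Q=\mu+1$. If $\mu\ge2$, then
$(4/3)^\mu(\mu+1)\le2^{4\mu/3}$, and \eqref{eq:group} follows. If $\mu=1$, the
left side of~\eqref{eq:group} is $\frac23(\min\{3,h_k\}+2)$. This equals
$2\le2^{4/3}$ when $h_k=1$, and is at most $10/3\le3^{4/3}$ otherwise.
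\end{proof}

\end{document}
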